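# Pure Nash Equilibria With and Without Ties: Hard and Easy Graphical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Safari characterized, assuming FPT ≠ W[1], the recursively enumerable classes of bounded-arity colored hypergraphs on which the existence of a pure Nash equilibrium can be decided in polynomial time. Their hard games rely on ties between best responses, so their theorem does not classify generic games. We prove a characterization in which any chosen set of colors may be required to have unique best responses. Assuming FPT ≠ W[1], a recursively enumerable class is tractable exactly when its kernels have bounded closure treewidth. The kernel is obtained by deleting sinks, merging duplicate tie-free players and taking the core. For polymatrix utilities and utilities given by circuits, no bound on the arity is needed. For payoff tables we keep the arity bounded, and the theorem of Jiang and Safari is the case in which all players may have ties. Under the same hypotheses we characterize the classes on which equilibria can be counted in polynomial time. Under the Exponential Time Hypothesis, the exponent of our decision algorithm for polymatrix games is optimal up to a polylogarithmic factor on every hypergraph whose kernel has sufficiently large width.

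## 1 Introduction

Predicting the outcome of a system with many agents often means computing an equilibrium of a game that is too large to list in full. The graphical games of Kearns, Littman and Singh [15] describe such a game by a digraph, in which each player's payoff depends on her own action and those of her in-neighbors. One would like to know which digraphs make equilibria easy to compute.

For pure-strategy Nash equilibria (PSNE), Gottlob, Greco and Scarcello [9] proved that existence is NP-complete and gave polynomial algorithms under width restrictions. Daskalakis and Papadimitriou [7] obtained related algorithms through Markov random fields. Jiang and Safari [14] then proved a dichotomy for *colored hypergraphical games*, in which players of equal color share a utility function. Assuming FPT ≠ W[1], a recursively enumerable class of bounded arity is tractable exactly when, after iterated removal of sinks, it has bounded treewidth modulo homomorphic equivalence. Recently Lampis and Lu [17] sharpened the dependence of the running time on degree and undirected width. Kosub [16] classified the related fixed-point problem for Boolean networks on minor-closed graph classes.

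The reduction in [14] lets a player guess a value by making her indifferent among many actions. Payoff tables with such ties form a set of measure zero. Does the boundary between easy and hard classes stay in place when ties are excluded? It does not, and we determine the boundary for every choice of which colors may have ties. Our results are as follows.

1. Assuming FPT ≠ W[1], existence of a PSNE is decidable in polynomial time on a recursively enumerable class if and only if its *kernels* have bounded *closure treewidth* (Theorem 8). This holds at any arity for polymatrix and circuit utilities, and at bounded arity for tables. The main theorem of [14] is a special case.
2. Under the same hypotheses, a variant of the kernel characterizes polynomial-time counting of PSNE (Theorem 9). This answers the counting question raised in [14].
3. If the kernel has closure treewidth $w\ge1$, inputs of length $N$ are decided in time $N^{O(w)}$. Under the Exponential Time Hypothesis (ETH), polymatrix games on every fixed hypergraph with $w$ sufficiently large require exponent $\Omega(w/\log^3 w)$ (Theorem 10).

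Closure treewidth is due to Adler [1], who showed that bounding it makes conjunctive queries with functional dependencies tractable. Our algorithms combine her idea with the consistency method of Dalmau, Kolaitis and Vardi [6]. Our main contribution is the converse. Recent lower bounds under functional dependencies [3, 22] yield dichotomies for linear time or linear preprocessing. We know of no earlier proof that closure treewidth is necessary for polynomial time in our setting.

Grohe's theorem [11], on which [14] rests, does not give this converse. A player with a unique best response cannot guess anything, so any value she holds must reach her from a directed cycle or from a player with ties. We call a connected set of players that can sustain a value in this way a *carrier*. These sets are connected versions of the color classes used by Gottlob, Lee, Valiant and Valiant [10] to bound query sizes. Our key lemma says that large closure treewidth forces a large flow made of carriers. The plan of passing from separators to flows to embeddings is Marx's [19]. The new step rounds a fractional cover of carriers to a small set whose *closure* is a separator.

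## 2 Preliminaries

Logarithms have base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Colored Hypergraphical Games

**Definition 1.** A *marked hypergraph* $G$ has a finite set $V(G)$ of players. Each player $v$ has a color $\operatorname{col}(v)$ and a tuple $\operatorname{in}(v)=(v_1,\dots,v_r)$ of *neighbors*, where $r$ depends only on the color. Her hyperedge is $e_v=(v,v_1,\dots,v_r)$, of arity $r+1$. Each color, and with it each player of that color, is marked either *tie-free* or *unrestricted*.

A *game on $G$* has an action set $[m]$ and, for each color $\gamma$, an integer-valued utility function $U_\gamma(a;a_1,\dots,a_r)$. For tie-free $\gamma$, the best-response set
$$BR_\gamma(a_1,\dots,a_r)=\arg\max_a U_\gamma(a;a_1,\dots,a_r)$$
must always be a singleton. A *PSNE* is a map $s:V(G)\to[m]$ with $s(v)\in BR_{\operatorname{col}(v)}(s(\operatorname{in}(v)))$ for all $v$.

In an ordinary game the entries of $e_v$ are distinct. We allow repetitions, since merging players can create them. A *graphical game* is one in which all players have different colors and no hyperedge has repetitions. Unequal action sets can be padded with strictly dominated actions.

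The digraph $\mathcal D(G)$ has an arc $u\to v$ whenever $u$ is a neighbor of $v$. A *sink* has no outgoing arc. In the *primal graph* $\operatorname{pri}(G)$, two distinct players are *adjacent* if they share a hyperedge.

### 2.2 Representations and Problems

We consider three representations of utilities.

* *Polymatrix:* $U_\gamma(a;a_1,\dots,a_r)=U_{\gamma,0}(a)+\sum_j U_{\gamma,j}(a,a_j)$, with the summands listed explicitly.
* *Circuits:* $U_\gamma$ is computed by a given Boolean circuit, and $m$ is written in unary.
* *Tables:* all values of $U_\gamma$ are listed. **We consider tables only for classes of bounded arity.**

In each case, best responses are computable in time polynomial in the input length $N$, and polymatrix utilities can be converted to the representation in polynomial time.

For a class $\mathcal C$ of marked hypergraphs, PURE-CHG$(\mathcal C,-)$ asks whether a given game on some $G\in\mathcal C$ has a PSNE. The problem #PURE-CHG$(\mathcal C,-)$ asks for the number of PSNE. Membership in $\mathcal C$ and the tie-free conditions are promises. A problem is *fixed-parameter tractable* if it is solvable in time $f(|G|)N^{O(1)}$ for a computable $f$.

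### 2.3 Closure Treewidth and Carriers

The *closure* $\operatorname{cl}(S)$ of a set of players is the least superset of $S$ that contains every tie-free player all of whose neighbors it contains. In a PSNE, the actions on $S$ determine those on $\operatorname{cl}(S)$.

**Definition 2** (after Adler [1]). The *closure treewidth* $\operatorname{ctw}(G)$ is the least $k$ such that $\operatorname{pri}(G)$ has a tree decomposition in which every bag lies in the closure of at most $k$ players.

For nonempty $G$ without tie-free colors, $\operatorname{ctw}(G)=\operatorname{tw}(\operatorname{pri}(G))+1$.

Let $\mathcal D^\circ(G)$ be $\mathcal D(G)$ with a loop added at every unrestricted player. A *carrier* is a nonempty set $B$ that is connected in $\operatorname{pri}(G)$ and in which every player has a $\mathcal D^\circ(G)$-in-neighbor in $B$. The following facts are immediate.

* A carrier disjoint from $S$ is disjoint from $\operatorname{cl}(S)$, since none of its players can be the first to enter the closure.
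* Every component of $\operatorname{pri}(G)-\operatorname{cl}(S)$ is a carrier.
* The union of two intersecting or adjacent carriers is a carrier.
* Every directed cycle of $\mathcal D^\circ(G)$ is a carrier. If $B$ is a carrier, $u\in B$ and $u\to v$, then $B\cup\{v\}$ is a carrier.

**Example 3.** Both examples are graphical games in which all players are tie-free.

(a) Take $p\ge2$ copies of the $p\times p$ grid, with arcs pointing right and down. Add arcs from the last corner of each copy to its own first corner and to the first corner of the next copy. There are no sinks, the treewidth is at least $p$, and there are $p$ disjoint cycles. Yet $\operatorname{ctw}\le2$. Use one bag for each copy together with the preceding last corner, and note that a copy lies in the closure of its first corner.

(b) Take disjoint 2-cycles $\{a_i,a_i'\}$ for $i\in[p]$ and $\{b_{ij},b_{ij}'\}$ for $i<j$, with arcs from $a_i$ and $a_j$ to $b_{ij}$. The $a_i$ form a primal clique, so they share a bag. A set whose closure contains this bag meets each carrier $\{a_i,a_i'\}$. Thus $\operatorname{ctw}\ge p$, although all strong components have size 2.

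### 2.4 Homomorphism

A *homomorphism* $h:G\to G'$ preserves colors and satisfies $\operatorname{in}(h(v))=h(\operatorname{in}(v))$. For fixed utilities, if $s$ is a PSNE on $G'$, then $s\circ h$ is a PSNE on $G$. A *core* of $G$ is a smallest image $K$ of an endomorphism of $G$. It is standard [11] that some homomorphism $G\to K$ fixes $K$ pointwise, and that all endomorphisms of $K$ are automorphisms.

### 2.5 Known Results

If $t$-Clique is fixed-parameter tractable with parameter $t$, then FPT = W[1] [8]. Under ETH, there is $\beta>0$ such that 3-coloring $z$-vertex graphs of maximum degree 4 is not possible in time $O(2^{\beta z})$; see [13] and [4, Theorem 3.1]. We also use two combinatorial theorems.

**Theorem 4** (Seymour [21], in a weakened dual form). Suppose nonnegative vertex weights of total $x$ give every directed cycle of a digraph weight at least 1. Then some set of $O(x\log^2(x+2))$ vertices meets all directed cycles.

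**Theorem 5** (Bourgain [2]; see [18]). For every finite metric space $(T,d)$ with $|T|\ge2$, there is a random nonempty set $A\subseteq T$ such that, for all $a,b\in T$,
$$\mathbb E\,|d(a,A)-d(b,A)|=\Omega\big(d(a,b)/\log|T|\big).$$

## 3 Main Result

### 3.1 Hypergraphs with Sinks and Twins

As observed in [14], sinks do not affect the existence of a PSNE. Tie-free players allow a second simplification, known in database theory as the chase. Two tie-free players are *twins* if they have the same color and the same tuple of neighbors. To *merge* them, delete one and replace all its occurrences by the other.

**Definition 6.** The *kernel* $\ker(G)$ is obtained by deleting sinks until none remain, then merging twins until none remain, and finally taking a core. The *counting kernel* $\ker^\#(G)$ is obtained by deleting tie-free sinks until none remain, and then merging twins until none remain. Choices are made in any fixed order.

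**Lemma 7.** Fix a game on $G$, and use the same utilities on its kernels.

(a) $G$ has a PSNE if and only if $\ker(G)$ does. The kernel has no sinks or twins, and all its endomorphisms are automorphisms.

(b) $G$ and $\ker^\#(G)$ have equally many PSNE. The counting kernel has no twins and no tie-free sinks.

*Proof.* A PSNE of the remaining players extends to a deleted sink, and does so uniquely if the sink is tie-free. Twins play the same action in every PSNE, so merging induces a bijection of PSNE. It creates no sinks. This proves (b).

A hypergraph and its core map homomorphically to each other, so one has a PSNE exactly when the other does. Taking a core creates no twins. Finally, let $\rho$ map a sink-free hypergraph onto its core and fix the core pointwise. A core player $v$ is a neighbor of some $u$, and hence $v=\rho(v)$ is a neighbor of $\rho(u)$. ∎

### 3.2 Main Theorems

In Theorems 8 and 9 and Corollary 11, fix any one of the representations of Section 2.2. Thus $\mathcal C$ has bounded arity if tables are used.

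**Theorem 8.** Assume FPT ≠ W[1]. For every recursively enumerable class $\mathcal C$ of marked hypergraphs, the following are equivalent.

1. PURE-CHG$(\mathcal C,-)$ is solvable in polynomial time.
2. PURE-CHG$(\mathcal C,-)$ is fixed-parameter tractable.
3. $\operatorname{ctw}(\ker(G))$ is bounded over $G\in\mathcal C$.

**Theorem 9.** Under the same hypotheses, the same equivalence holds with #PURE-CHG in place of PURE-CHG and $\ker^\#$ in place of $\ker$.

**Theorem 10.** Assume ETH. There are absolute constants $\alpha>0$ and $w_0$ such that, for every marked hypergraph $G$ with $w=\operatorname{ctw}(\ker(G))\ge w_0$, existence of a PSNE in polymatrix games on $G$ cannot be decided in time $O(N^{\alpha w/\log^3w})$.

In Theorems 8 and 9, statement 1 clearly implies 2. Section 3.3 shows that 3 implies 1, and Sections 3.4–3.7 prove the lower bounds.

If no color is tie-free, the kernel is the core of the hypergraph left after deleting sinks. The treewidth of a core equals treewidth modulo homomorphic equivalence [6, 11]. So Theorem 8, for tables and with no tie-free colors, is the main theorem of [14].

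**Corollary 11.** Assume FPT ≠ W[1], and consider graphical games on a recursively enumerable class of marked digraphs. Let $\operatorname{red}(G)$ result from iterated deletion of sinks.

(a) Existence of a PSNE is decidable in polynomial time if and only if $\operatorname{ctw}(\operatorname{red}(G))$ is bounded. In that case a PSNE, if one exists, can be found in polynomial time.

(b) If all players are unrestricted, this holds if and only if the graphs $\operatorname{red}(G)$ have bounded treewidth and bounded in-degree.

(c) If the graphs are undirected (all arcs go both ways), have bounded degree and have only tie-free players, it holds if and only if they have bounded treewidth.

*Proof.* With distinct colors there are no twins and no nontrivial endomorphisms, so $\ker(G)=\operatorname{red}(G)$. Lemma 14 below finds a PSNE on $\operatorname{red}(G)$, which extends to the sinks in reverse order of deletion. This gives (a).

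For a digraph with maximum in-degree $d$ and treewidth $t$,
$$\max(d,t)\le \operatorname{tw}(\operatorname{pri})<(d+1)(t+1).$$
The upper bound follows by replacing each $v$ in each bag by $e_v$. This gives (b).

In (c), only isolated vertices are deleted. After that, $\operatorname{cl}(S)$ consists of $S$ and the players with all neighbors in $S$, because every other player lies on a 2-cycle avoiding $S$. Hence $|\operatorname{cl}(S)|\le(d+1)|S|$, and the same inequalities apply. ∎

Thus, on undirected graphs of bounded degree, the hardness in [14] survives the exclusion of ties. On digraphs it need not: Example 3(a) is hard with ties and easy without them.

### 3.3 Proof of the Tractability Results

For a set $S$ of players, let $\mathcal F_S$ be the set of maps $\operatorname{cl}(S)\to[m]$ that satisfy the equilibrium condition at every $v$ with $e_v\subseteq\operatorname{cl}(S)$. Such a map is determined by its values on $S$. So $\mathcal F_S$ can be listed in time $m^{|S|}N^{O(1)}$.

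**Lemma 12.** Given $k\ge1$ with $\operatorname{ctw}(\ker(G))\le k$, existence of a PSNE can be decided in time $N^{O(k)}$.

*Proof.* Delete sinks and merge twins to obtain $G'$. We do not compute its core $K$. List $\mathcal F_S$ in $G'$ for all $|S|\le k$. Repeatedly discard $s\in\mathcal F_S$ if, for some $S'$, no remaining member of $\mathcal F_{S'}$ agrees with $s$ on $\operatorname{cl}(S)\cap\operatorname{cl}(S')$. Accept if no list becomes empty.

Restrictions of a PSNE are never discarded. Conversely, suppose we accept. Take a rooted tree decomposition of $\operatorname{pri}(K)$ with bags $X_i\subseteq\operatorname{cl}_K(S_i)\subseteq\operatorname{cl}_{G'}(S_i)$ and $|S_i|\le k$. Going down from the root, choose surviving maps $s_i\in\mathcal F_{S_i}$, each agreeing with the map chosen at its parent. Their restrictions to the bags define a single map on $K$. Every hyperedge lies in a bag, so this map is a PSNE. Now apply Lemma 7. ∎

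For counting we need the decomposition itself. Call a set $W$ *$k$-linked* if $|W|\le2k+1$ and every set of at most $k$ players is disjoint from some carrier containing more than $k$ players of $W$. The next lemma adapts the separator recursion of Robertson and Seymour [20]; Adler [1] also gives an approximation algorithm. Its proof is in Appendix A.

**Lemma 13.** Let $k\ge1$. If $\operatorname{ctw}(G)\le k$, then $G$ has no $k$-linked set. If $G$ has no $k$-linked set, then a decomposition witnessing $\operatorname{ctw}(G)\le3k+1$ can be computed in time $|G|^{O(k)}$.

**Lemma 14.** Given $k\ge1$ with $\operatorname{ctw}(G)\le k$, we can count the PSNE on $G$, and find one if any exists, in time $N^{O(k)}$.

*Proof.* Compute bags $X_i\subseteq\operatorname{cl}(S_i)$ with $|S_i|\le3k+1$. A profile is a PSNE exactly when, for every $i$, it agrees on $X_i$ with a member of $\mathcal F_{S_i}$. Each bag thus has at most $m^{3k+1}$ admissible assignments. Working upwards, count the extensions of each assignment to its subtree by multiplying, over the children, the sums of the counts of compatible assignments. Tracing back nonzero counts gives a PSNE. ∎

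Since $\ker^\#(G)$ is computable in polynomial time, this completes both tractability proofs.

### 3.4 Carriers in Hypergraphs of Large Width

The following lemma is the key step. It is proved in Appendix B.

**Lemma 15.** There is an absolute constant $\kappa$ with the following property. Let $k\ge2$ and $\operatorname{ctw}(K)>3k+1$. Then there is a set $T$ with $k<|T|\le2k+1$, and for each $(a,b)\in T^2$ a random carrier $B_{ab}\supseteq\{a,b\}$ with rational probabilities, such that every player $v$ satisfies
$$\frac1{|T|^2}\sum_{a,b\in T}\Pr[v\in B_{ab}]\le\varepsilon,\qquad\text{where }\varepsilon=\frac{\kappa\log^3k}{k}.$$

To reduce from Clique, we will cut each value into $L$ pieces and send the pieces along different carriers. The next lemma supplies players at which the pieces can be reassembled. Building pairwise intersecting sets from a flow follows Grohe and Marx [12].

**Lemma 16.** For every $\tau\ge1$, every $K$ of sufficiently large closure treewidth has an integer $L\ge1$, players $z_1,\dots,z_\tau$, and carriers $C_{e,l}$ for $e\in[\tau]$, $l\in[L]$, such that:

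* $z_e\in C_{e,l}$ for all $e$ and $l$;
* any two of the carriers intersect;
* each player lies in $C_{e,l}$ for at most $2L$ pairs $(e,l)$.

*Proof.* Apply Lemma 15 with $k$ large. Arrange $p^2$ elements of $T$ in a square, where $p=\lfloor\sqrt{|T|}\rfloor$. Let $\mathcal B$ be the family of carriers that contain a full row and a full column. Any two of them intersect.

A *fractional packing* gives nonnegative weights to members of $\mathcal B$, with total weight at most 1 through each player. Let $\nu$ be the maximum total weight of such a packing.

Choose a row, a column and $b\in T$ uniformly and independently. Take the union of the $B_{ab}$ over all $a$ in the row or column. This is a member of $\mathcal B$. Each $a$ is used with probability at most $2/p$, so each player is covered with probability at most $2|T|\varepsilon/p=O(\log^3k/\sqrt k)$. Hence $\nu\ge\tau$ for large $k$.

Scale an optimal rational packing by an even common denominator $2L$. We obtain a multiset of $2L\nu$ carriers that covers each player at most $2L$ times. Any submultiset with at least $L\nu$ members covers some player at least $L$ times. Otherwise, dividing by its maximum coverage would give a packing of weight greater than $\nu$.

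We can therefore remove $L$ members through a common player, and repeat this $\tau$ times. Before each removal, at least $2L\nu-L\tau\ge L\nu$ members remain. ∎

### 3.5 Hardness for Colored Hypergraphical Games

Fix $G$, and let $K$ be either of its kernels, with $n\ge1$ players. A *placed instance* on $K$ is a constraint satisfaction instance with two additions. Each variable $x$ is given a carrier $B_x$, whose players are said to *hold* $x$. Each constraint is placed at a player who holds all its variables.

A *state* of $v$ is an assignment to the variables held by $v$ that satisfies the constraints placed at $v$. The *load* $\sigma$ is the largest number of assignments to the variables held by one player.

We turn a placed instance into a polymatrix game $\Gamma$. Tagging actions with players of $K$ is Grohe's device [11], and the failure counter is that of Jiang and Safari [14]. Let $R$ be the maximum arity of $G$ and put $M=R+5$. Define $\operatorname{next}(\lambda)=\lambda+1$ for $1\le\lambda\le2n$, and $\operatorname{next}(2n+1)=n+1$.

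The *regular* actions are the pairs $(v,\ell)$ with $v\in V(K)$ and $\ell$ a state of $v$. Two regular actions *clash* if they give some variable different values. All other actions are *failure* actions, and each has a *level*:

* one *default* action, of level 1;
* an *objection* $(j,b,j',b')$, of level 1, for all $1\le j<j'\le R$ and all clashing regular actions $b,b'$;
* a *counter* of each level $\mu\in\{2,\dots,2n+1\}$.

For a color $\gamma$ of $G$ and neighbor actions $a_1,\dots,a_r$, the payoffs are as follows.

* A regular action $(v,\ell)$ pays $-4$ if $\operatorname{col}(v)\ne\gamma$. Otherwise let $\operatorname{in}(v)=(v_1,\dots,v_r)$. Position $j$ contributes $0$ if $a_j$ has the form $(v_j,\ell')$ and does not clash with $(v,\ell)$, and contributes $-4$ otherwise. The action *fits* if its payoff is 0.
* The default pays $-1$.
* The objection $(j,b,j',b')$ pays $-6+4[a_j=b]+4[a_{j'}=b']$, where positions beyond $r$ contribute nothing.
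* The counter of level $\mu$ pays $-2$, plus $M^\lambda$ for each position holding a failure action whose level $\lambda$ satisfies $\operatorname{next}(\lambda)=\mu$.

Finally, add distinct offsets from $\{0,1/m,\dots,(m-1)/m\}$ to the payoffs of the failure actions. Multiplying by $m$ restores integrality. These utilities are polymatrix. They can be built in time polynomial in $|G|$, $\sigma$ and the size of the instance.

**Lemma 17.** The best responses in $\Gamma$ are as follows.

(a) If some neighbor fails, and $\lambda$ is the highest level among the neighbors, the unique best response is the counter of level $\operatorname{next}(\lambda)$.

(b) If no neighbor fails but two neighbor actions clash, the unique best response is an objection.

(c) Otherwise, the best responses are the fitting actions, or the default alone if nothing fits.

In addition, tie-free colors always have unique best responses.

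*Proof.* Before offsets all payoffs are integers, so the offsets only break ties, and we may compare payoffs without them. In (a), the stated counter pays at least $M^\lambda-2\ge4$. Other counters pay at most $RM^{\lambda-1}-2$, and all other actions pay at most 2. In (b), the objections matched in both positions pay 2, and all other actions pay at most 0. In (c), fitting actions pay 0, the default pays $-1$, and all others pay at most $-2$.

Suppose $(v,\ell)$ fits for a tie-free color. The neighbor actions determine $\operatorname{in}(v)$. They therefore determine $v$, since $K$ has no twins. By the definition of a carrier, each variable held by $v$ is held by one of its neighbors. So $\ell$ is determined as well. ∎

**Lemma 18.** If some player fails in a PSNE of $\Gamma$ on $K$, then some sink of $K$ fails.

*Proof.* By Lemma 17(a), the set $\Phi$ of failing players is closed under the arcs of $\mathcal D(K)$. It suffices to show that $\Phi$ contains no cycle of $\mathcal D(K)$. Suppose it does, and let $\Phi'$ be the set of players reachable from such cycles.

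Every player in $\Phi'$ has a neighbor in $\Phi'$. Take $v\in\Phi'$ of least level, and let $\lambda$ be the highest level among its neighbors. Then $\operatorname{next}(\lambda)\le\lambda$, so $v$ has level $n+1$. Hence all levels in $\Phi'$ exceed $n$.

The set $\Phi\setminus\Phi'$ is acyclic and receives no arcs from $\Phi'$. A failing player with no failing neighbor has level 1. By induction in topological order, the $i$th player of $\Phi\setminus\Phi'$ has level at most $i\le n$.

Consequently, a highest-level neighbor of a player in $\Phi'$ lies in $\Phi'$. Following such neighbors yields a cycle of length at most $n$ along which the levels advance by $\operatorname{next}$. This is impossible, since $\operatorname{next}$ permutes the $n+1$ levels $n+1,\dots,2n+1$ in a single cycle. ∎

**Lemma 19.** Every failure-free PSNE on $K$ has the form $s(v)=(h(v),\ell_v)$ for an endomorphism $h$ of $K$. For each automorphism $h$, the PSNE of this form are in bijection with the solutions of the placed instance.

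*Proof.* Every action played must fit, which makes $h$ an endomorphism. If $h$ is an automorphism, the bijection $s\mapsto s\circ h^{-1}$ reduces the claim to the case where $h$ is the identity.

In that case Lemma 17 says that $s$ is a PSNE exactly when no two actions within a hyperedge clash. Each $B_x$ is nonempty and connected in the primal graph. So this condition says that the states are restrictions of a single assignment. That assignment satisfies every constraint, by the definition of a state. Conversely, every solution restricts to such a family of states. ∎

*Proof of Theorem 8, $2\Rightarrow3$.* Suppose $\operatorname{ctw}(\ker(G))$ is unbounded on $\mathcal C$. Let $(J,t)$ be a Clique instance with $|V(J)|\ge t\ge2$. Enumerate $\mathcal C$ and the values of $L$ in parallel until we find $G$ whose kernel $K$ has the objects of Lemma 16 for $\tau=\binom t2$. This takes time bounded by a computable function of $t$. Index the players $z_e$ by the pairs $e\subseteq[t]$.

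Encode the vertices of $J$ by distinct strings of $L$ blocks, each of $\lceil(\log|V(J)|)/L\rceil$ bits. For $i\in[t]$ and $l\in[L]$, introduce a variable $x_{i,l}$ ranging over blocks. Its carrier is $\bigcup_{e\ni i}C_{e,l}$, which is a carrier because these sets intersect. At $z_{\{i,j\}}$, place the constraint that $(x_{i,l})_l$ and $(x_{j,l})_l$ encode adjacent vertices of $J$. The solutions are exactly the ordered $t$-cliques.

Each $C_{e,l}$ serves two variables, so each player holds at most $4L$ variables. Hence
$$\sigma\le 2^{4L}\,|V(J)|^4 .$$
Thus $\Gamma$ is built in time $f(t)|V(J)|^{O(1)}$ for a computable $f$, and it is a valid game on $G$ by Lemma 17.

The kernel has no sinks, and all its endomorphisms are automorphisms. By Lemmas 7, 18 and 19, $\Gamma$ has a PSNE on $G$ exactly when $J$ has a $t$-clique. Statement 2 would therefore imply FPT = W[1]. ∎

### 3.6 Hardness for Counting

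The counting kernel may have sinks and noninjective endomorphisms. We remove their contributions by interpolation and inclusion–exclusion. Isolating the automorphisms follows Dalmau and Jonsson [5].

*Proof of Theorem 9, $2\Rightarrow3$.* Suppose $\operatorname{ctw}(\ker^\#(G))$ is unbounded, and build $\Gamma$ from $(J,t)$ as above with $K=\ker^\#(G)$. For $Q\subseteq V(K)$, let $\Gamma_Q$ be the same construction using only the regular actions $(v,\ell)$ with $v\in Q$. Lemmas 17 and 18 hold for $\Gamma_Q$ with the same proofs. Its failure-free PSNE are those of $\Gamma$ whose endomorphism has image inside $Q$.

For $q\ge1$, replace each failure action by $q$ copies of the same level. Unrestricted colors give all copies the original payoff. Tie-free colors subtract 1 from all copies except the first. The number of PSNE of the resulting game is
$$Z_Q(q)=\sum_s q^{\varphi(s)},$$
where $s$ ranges over the PSNE of $\Gamma_Q$ on $K$, and $\varphi(s)$ counts the failing unrestricted players.

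All sinks of $K$ are unrestricted. By Lemma 18, $\varphi(s)=0$ exactly when $s$ is failure-free. By Lemma 7(b), counting PSNE on $G$ for $q=1,\dots,n+1$ determines the polynomial $Z_Q$, and hence its constant term $Z_Q(0)$. Inclusion–exclusion retains only the surjective endomorphisms, so Lemma 19 gives
$$\sum_{Q\subseteq V(K)}(-1)^{n-|Q|}Z_Q(0)=|\operatorname{Aut}(K)|\cdot\#\{\text{ordered $t$-cliques of }J\}.$$
A fixed-parameter counting algorithm would therefore imply FPT = W[1]. ∎

### 3.7 Hardness under ETH

*Proof of Theorem 10.* Apply Lemma 15 to $K=\ker(G)$ with $k=\lfloor(w-2)/3\rfloor$, so that $\varepsilon=O(\log^3w/w)$. Let $J$ be a graph with $z$ vertices, maximum degree 4 and no isolated vertices. Choose a map $\pi:V(J)\to T$ whose fibers have size at most $\lceil z/|T|\rceil$.

For each edge $xx'$, choose $b\in T$ uniformly and sample carriers $B_{\pi(x)b}$ and $B_{\pi(x')b}$. The expected number of sampled carriers containing a given player is at most
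$$4\lceil z/|T|\rceil\,|T|\,\varepsilon=4\varepsilon z+O_G(1).$$
The same bound can be achieved deterministically. Group the edges by $(\pi(x),\pi(x'))$, and divide each group among the possible outcomes in proportion to their probabilities. There are $O_G(1)$ groups and outcomes, so rounding adds only $O_G(1)$.

Make each vertex $x$ a variable with three values. Its carrier is the union of the carriers chosen at its ends of edges, all of which contain $\pi(x)$. Place the constraint $x\ne x'$ at the player $b$ chosen for the edge $xx'$. The load is $O_G(3^{4\varepsilon z})$. By Lemmas 7, 18 and 19, the resulting game has a PSNE exactly when $J$ is 3-colorable.

The size of the game and its construction time are $O_G\big((z\,3^{4\varepsilon z})^c\big)$ for an absolute constant $c$. Put $\eta=\alpha w/\log^3w$. Choose $\alpha$ small enough that $4c\varepsilon\eta\log3<\beta$, and $w_0$ large enough that $\eta\ge1$ and $k\ge2$. An $O(N^\eta)$ algorithm would then decide 3-colorability in time $O(2^{\beta z})$, contradicting ETH. ∎

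## 4 Discussion and Future Work

When all players may have ties, the directions of the arcs matter, at bounded in-degree, only through the deletion of sinks. Without ties they also determine which players can sustain a choice. Closure treewidth captures this effect, while treewidth, the number of disjoint cycles and the size of strong components do not (Example 3).

Our theorems do not cover tables of unbounded arity, where a single large table can pad the input. For colored games, Lemma 12 decides existence without constructing an equilibrium, and we have not characterized polynomial-time construction. Finally, Marx's bound for ordinary treewidth [19] loses one logarithm, while Theorem 10 loses three. We do not know whether the other two can be avoided for tie-free players.

## References

1. I. Adler. Tree-width and functional dependencies in databases. *PODS*, 2008.
2. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52, 1985.
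3. F. Capelli, N. Carmeli, S. Mengel. Lexicographic direct access with functional dependencies. arXiv:2607.13875, 2026.
4. R. Curticapean, S. Döring, D. Neuen, J. Wang. Can you link up with treewidth? arXiv:2410.02606, 2024.
5. V. Dalmau, P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theoret. Comput. Sci.* 329, 2004.
6. V. Dalmau, P. Kolaitis, M. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*, 2002.
7. C. Daskalakis, C. Papadimitriou. Computing pure Nash equilibria in graphical games via Markov random fields. *EC*, 2006.
8. R. Downey, M. Fellows. *Parameterized Complexity*. Springer, 1999.
9. G. Gottlob, G. Greco, F. Scarcello. Pure Nash equilibria: hard and easy games. *JAIR* 24, 2005.
10. G. Gottlob, S. T. Lee, G. Valiant, P. Valiant. Size and treewidth bounds for conjunctive queries. *J. ACM* 59, 2012.
11. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.
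12. M. Grohe, D. Marx. On tree width, bramble size, and expansion. *J. Combin. Theory B* 99, 2009.
13. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.
14. A. X. Jiang, M. Safari. Pure Nash equilibria: complete characterization of hard and easy graphical games. *AAMAS*, 2010. arXiv:1002.1363.
15. M. Kearns, M. Littman, S. Singh. Graphical models for game theory. *UAI*, 2001.
16. S. Kosub. Dichotomy results for fixed-point existence problems for Boolean dynamical systems. arXiv:0801.3802, 2008.
17. M. Lampis, Y. Lu. Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627, 2026.
18. N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.
19. D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.
20. N. Robertson, P. Seymour. Graph minors XIII: the disjoint paths problem. *J. Combin. Theory B* 63, 1995.
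21. P. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.
22. Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints. arXiv:2612.07381, 2026.

## Appendix A. Proof of Lemma 13

Write $P=\operatorname{pri}(G)$. Suppose $\operatorname{ctw}(G)\le k$ and $|W|\le2k+1$. Every tree decomposition has a bag whose removal leaves at most $|W|/2$ players of $W$ in each component. In an optimal decomposition, this bag lies in $\operatorname{cl}(S)$ for some $|S|\le k$. A carrier avoiding $S$ avoids the bag, so it contains at most $k$ players of $W$. Thus $W$ is not $k$-linked.

Now suppose there is no $k$-linked set. Let $\partial X$ be the set of players outside $X$ that are adjacent to $X$. Our procedure receives a nonempty set $X$ and a set $W$ with $|W|\le2k$ and $\partial X\subseteq\operatorname{cl}(W)$. It returns a decomposition of $P[X\cup\partial X]$ whose root bag contains $\partial X$. The first call is $(V(G),\emptyset)$.

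Choose $u\in X$ and put $W'=W\cup\{u\}$. By exhaustive search, find $S$ with $|S|\le k$ such that every carrier avoiding $S$ contains at most $k$ players of $W'$. Let $Z=\operatorname{cl}(W'\cup S)$. The root bag is $(X\cup\partial X)\cap Z$. It contains $\partial X$ and $u$, and it lies in the closure of at most $3k+1$ players.

Let $X'$ be a component of $P[X\setminus Z]$. Then $\partial X'$ lies in the root bag. Let $B$ be the component of $P-\operatorname{cl}(S)$ containing $X'$, and put $W''=S\cup(W'\cap B)$. Then $|W''|\le2k$.

We claim that $\partial X'\subseteq\operatorname{cl}(W'')$. Otherwise some $v\in\partial X'$ lies in a carrier $B'$ avoiding $W''$. This carrier avoids $\operatorname{cl}(S)$ and contains a player adjacent to $X'$, so $B'\subseteq B$. It therefore avoids all of $W'\cup S$, and hence avoids $Z$. This contradicts $v\in Z$.

Recurse on each pair $(X',W'')$ and attach the results below the root. Different calls choose different players $u$, so there are at most $|V(G)|$ calls. ∎

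## Appendix B. Proof of Lemma 15

**Step 1: a set with no sparse cut.** By Lemma 13, $K$ has a $k$-linked set $W$. For $|S|\le k$, exactly one component $B(S)$ of $\operatorname{pri}(K)-\operatorname{cl}(S)$ contains more than $k$ players of $W$. Put $T(S)=W\cap B(S)$. Among the sets $S$ with
$$|S|\le k\quad\text{and}\quad 3|S|\le|W|-|T(S)|,$$
which include $\emptyset$, choose one for which $T=T(S)$ is smallest. We claim:

> $(*)$ If $T$ is partitioned into $T_1$ and $T_2$, and $S'$ meets every carrier that meets both parts, then $3|S'|\ge\min(|T_1|,|T_2|)$.

Suppose instead that $3|S'|<\mu=\min(|T_1|,|T_2|)$. Then $3|S\cup S'|\le|W|-|T|+\mu\le3k$. The carrier $B(S\cup S')$ lies in $B(S)$ and avoids $S'$, so it misses one of the two parts. Hence $|T(S\cup S')|\le|T|-\mu$. Thus $S\cup S'$ is a better choice than $S$, a contradiction.

**Step 2: duality.** Let $V_0=B(\emptyset)$. This carrier contains $T$, and it contains every carrier that meets it. We work inside $V_0$ from now on. Fix positive weights $y$ on $V_0$ of total 1. Let $\delta(u,v)$ be the least weight of a carrier containing both $u$ and $v$. We will prove
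$$\sum_{a,b\in T}\delta(a,b)=O(k\log^3k).\tag{1}$$

This suffices. Consider the finite zero-sum game in which one side chooses a carrier containing $a$ and $b$ for each $(a,b)\in T^2$, and the other side chooses a player $v$. The first side pays the fraction of its carriers that contain $v$. By (1), it can answer every positive mixed strategy $y$ at cost $O(\log^3k/k)$. By continuity, this holds for all mixed strategies. The minimax theorem gives a rational mixed strategy with this guarantee against every $v$. Its marginals are the required $B_{ab}$.

**Step 3: two potentials.** Fix a nonempty set $A\subseteq T$, and define
$$f(v)=\min_{a\in A}\delta(a,v),\qquad g(v)=\max_{x\in V_0}\big(f(x)-\delta(x,v)\big).$$
These functions have three properties.

(i) If $u\to v$ in $\mathcal D^\circ(K)$, then $f(v)\le f(u)+y(v)$ and $g(u)\le g(v)+y(v)$. Indeed, $v$ can be added to any carrier containing $u$, so $\delta(x,v)\le\delta(x,u)+y(v)$ for all $x$.

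(ii) If $u$ and $v$ are equal or adjacent, then $g(v)\le f(u)$. Indeed, taking the union of two carriers gives $f(x)\le f(u)+\delta(x,v)$ for all $x$.

(iii) We have $f(v)-g(v)\le\delta(v,v)$, by taking $x=v$. Also $g(a)\le0$ for $a\in A$, since $f(x)\le\delta(a,x)$.

**Step 4: rounding.** For $\theta>0$, define
$$\begin{aligned}
Z_\theta&=\{v: g(v)<\theta\le f(v)\},\\
X_\theta&=\{v: f(v)-y(v)<\theta\le f(v)\},\\
Y_\theta&=\{v: g(v)<\theta\le g(v)+y(v)\}.
\end{aligned}$$
Let $F_\theta$ be a smallest set meeting all cycles of $\mathcal D^\circ(K)[Z_\theta]$, including loops. Put $S_\theta=X_\theta\cup Y_\theta\cup F_\theta$.

Let $B\subseteq V_0$ be a carrier avoiding $S_\theta$. We first show that $B$ avoids $Z_\theta$. Suppose $v\in B\cap Z_\theta$, and take $u\in B$ with $u\to v$ in $\mathcal D^\circ(K)$. Since $v\notin X_\theta\cup Y_\theta$, property (i) gives
$$f(u)\ge f(v)-y(v)\ge\theta,\qquad g(u)\le g(v)+y(v)<\theta.$$
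So $u\in B\cap Z_\theta$. Repeating this step produces a cycle in $Z_\theta$ that avoids $F_\theta$, which is impossible.

Every player of $B$ thus has $f<\theta$ or $g\ge\theta$. By (ii), a player of the first kind is never equal or adjacent to one of the second. Since $B$ is connected, all its players are of one kind.

Let $d$ agree with $\delta$ on distinct points of $T$ and be zero on the diagonal. It is a metric, because the union of intersecting carriers is a carrier. Put
$$T_\theta=\{a\in T:d(a,A)<\theta\},\qquad \mu(\theta)=\min(|T_\theta|,|T\setminus T_\theta|).$$
On $T\setminus A$ we have $f=d(\cdot,A)$. So the players of $T\setminus T_\theta$ have $f\ge\theta$, while those of $T_\theta$ have $g<\theta$ by (ii) and (iii). Hence $B$ cannot meet both sets, and $(*)$ gives $\mu(\theta)\le3|S_\theta|$.

**Step 5: the size of the cuts.** Give each $v\in Z_\theta$ the weight $y(v)/\delta(v,v)$. A directed cycle $C$ is a carrier, so $\delta(v,v)\le y(C)$ for all $v\in C$. Every cycle in $Z_\theta$ therefore has weight at least 1. Let
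$$\xi(\theta)=|X_\theta|+|Y_\theta|+\sum_{v\in Z_\theta}\frac{y(v)}{\delta(v,v)} .$$
A player $v$ belongs to $X_\theta$ for a set of thresholds of measure at most $y(v)$, and likewise for $Y_\theta$. By (iii), it belongs to $Z_\theta$ for a set of measure at most $\delta(v,v)$. Hence $\int_0^\infty\xi(\theta)\,d\theta\le3$.

If $\xi(\theta)\le k$, Theorem 4 gives $\mu(\theta)\le3|S_\theta|=O(\xi(\theta)\log^2k)$. Otherwise $\mu(\theta)\le k<\xi(\theta)$. Therefore $\int_0^\infty\mu(\theta)\,d\theta=O(\log^2k)$, and
$$\sum_{a,b\in T}|d(a,A)-d(b,A)|=2\int_0^\infty|T_\theta|\,|T\setminus T_\theta|\,d\theta\le2|T|\int_0^\infty\mu(\theta)\,d\theta=O(k\log^2k).$$

This holds for every nonempty $A\subseteq T$. Averaging over the random set of Theorem 5 gives $\sum_{a,b}d(a,b)=O(k\log^3k)$. Finally, $\delta(a,a)\le\delta(a,b)$ for all $b$, so $\sum_{a,b}\delta(a,b)\le2\sum_{a,b}d(a,b)$. This proves (1). ∎
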